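# Cancellation of unequal conditional variance functions in the pooled error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equality of $k\ge 2$ conditional variance functions can be tested by comparing two pooled distributions: that of the regression errors and that of the errors standardized by a common variance function. This comparison is known to be valid when the errors are independent of the covariates and have equal kurtosis. We ask when the differences between the populations can cancel in the mixture. For scalar responses we show that they cannot if the errors have no atom at zero, with no condition on fourth moments or independence. We also characterize the alternatives that can be hidden when atoms are allowed. For vector responses the answer is different. Under a rank condition on the variance functions and a necessary second moment identity, an alternative is hidden by suitable error densities if a constrained Lyapunov exponent is positive, and by no error densities if it is negative. The exponent is positive for all sufficiently small alternatives that vary with the covariate in a nondegenerate way and whose average drift, in some population, has eigenvalues with different real parts. The case of a zero exponent is left open.

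**Key Words:** Conditional covariance matrix; identifiability; local alternatives; Lyapunov exponent; products of random matrices; residuals.

## 1 Introduction

A convenient way of comparing several regression models is to merge their residuals into one sample. The price is that a discrepancy in one population might be offset by a discrepancy in another. This paper studies when that happens in the comparison of conditional variances.

Consider the models
$$Y_j=m_j(X_j)+\sigma_j(X_j)\varepsilon_j,\qquad 1\le j\le k,$$
where $Y_j\in\mathbb R^d$ and the covariate $X_j$ has density $f_j$. Here $m_j$ is the regression function and $\sigma_j\sigma_j'=\Sigma_j$ is the conditional covariance matrix, so that $E(\varepsilon_j\mid X_j)=0$ and $E(\varepsilon_j\varepsilon_j'\mid X_j)=I$. Unless otherwise stated, $\varepsilon_j$ is independent of $X_j$. The null hypothesis is
$$H_0:\Sigma_1=\dots=\Sigma_k .$$
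Let $\Sigma_0=\sum_j\pi_j\Sigma_j=\sigma_0\sigma_0'$, where the weight functions $\pi_j$ are positive and add up to one. All square roots follow one convention, for instance the symmetric or the Cholesky one, and are positive if $d=1$. The following condition is in force throughout.

**Assumption 1.** The covariates take values in a compact interval $R$, and each $f_j$ is positive on its interior. The functions $\pi_j$ and $\sigma_0,\dots,\sigma_k$ are continuous, and the latter are invertible, on $R$.

The errors under the null hypothesis are
$$\varepsilon_{0j}=A_j(X_j)\varepsilon_j,\qquad A_j(x)=\sigma_0^{-1}(x)\sigma_j(x).$$
We write $A_j$ for the random matrix $A_j(X_j)$. Given sampling proportions $p_j>0$, the pooled distributions are $F_\varepsilon=\sum_jp_jF_{\varepsilon_j}$ and $F_{\varepsilon_0}=\sum_jp_jF_{\varepsilon_{0j}}$. They coincide under $H_0$.

Comparisons of error distributions were used by Pardo-Fernández, Van Keilegom and González-Manteiga (2007) for regression curves, and by Dette, Neumeyer and Van Keilegom (2007) for parametric variance functions. For the present problem with $d=1$, Pardo-Fernández, Jiménez-Gamero and El Ghouch (2014), hereafter PJE, based three tests on $F_\varepsilon-F_{\varepsilon_0}$. Their Theorem 1(b) shows that $F_\varepsilon=F_{\varepsilon_0}$ implies $H_0$ provided that $E\varepsilon_1^4=\dots=E\varepsilon_k^4<\infty$. We know of no work on what happens without that condition, or when $d\ge2$.

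Suppose that $H_0$ is false. We call a *mask* any choice of $k$ error laws, each with mean zero and covariance $I$, for which $F_\varepsilon=F_{\varepsilon_0}$. Comparing second moments shows that a mask can exist only if
$$\sum_{j=1}^kp_jE(A_jA_j')=I.\tag{1}$$
This identity holds for every alternative when
$$\pi_j=p_jf_j\Big/\sum_{v=1}^kp_vf_v,\tag{2}$$
a choice suggested by PJE. In particular it holds when $\pi_j=p_j$ and the covariates have a common density. Our first result settles the scalar case.

**Theorem 1** *Let $d=1$.*

*(a) Suppose that $P(\varepsilon_j=0\mid X_j)$ is almost surely equal to a constant not depending on $j$, for instance zero. Then $F_\varepsilon=F_{\varepsilon_0}$ if and only if $H_0$ is true. Here $\varepsilon_j$ need not be independent of $X_j$.*

*(b) Suppose that $H_0$ is false. A mask exists if and only if (1) holds and $\max_jE\log A_j>0$. For $q>2$, a mask with finite moments of order $q$ exists if and only if, in addition, $\min_jEA_j^q<1$.*

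Thus error densities never hide a scalar alternative. Our main results, Theorems 3 and 4, show that in every dimension $d\ge2$ they hide a large class of alternatives, and identify the quantity that decides this.

With a common error law, $F_\varepsilon=F_{\varepsilon_0}$ says that this law is stationary for a product of independent random matrices. Such products are studied in Furstenberg and Kifer (1983), Bougerol (1987) and Aoun and Sert (2023). With different error laws, the population index acts as a control on the product, and both its frequencies and the second moments within each population are prescribed. We use occupation measures and convex separation, as in the theory of constrained Markov decision processes (Altman, 1999), together with drift functions (Meyn and Tweedie, 1993).

Section 2 discusses the scalar tests. Section 3 gives the criterion for vector responses, and Section 4 applies it to local alternatives. Section 5 describes two ways of recovering identification, and Section 6 concludes. The proofs are in the Appendix.

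We write $|y|$ for the Euclidean norm, $\|A\|$ for the operator norm and $A'$ for the transpose. The unit sphere is $S$, and $[y]=y/|y|$. A symmetric matrix $Q$ is identified with the form $Q(y)=y'Qy$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Scalar responses

The pooled statistics of PJE are the Kolmogorov–Smirnov statistic $T^2_{KS}$, the Cramér–von Mises statistic $T^2_{CM}$ and the characteristic function statistic $T_2$, all computed from kernel residuals. Let $n_j$ be the sample sizes, with total $n$ and $n_j/n\to p_j$. By their Corollary 3 and Theorem 6, $n^{-1/2}T^2_{KS}$, $n^{-1}T^2_{CM}$ and $n^{-1}T_2$ converge in probability to
$$\sup_t|F_\varepsilon(t)-F_{\varepsilon_0}(t)|,\qquad\int(F_\varepsilon-F_{\varepsilon_0})^2dF_{\varepsilon_0},\qquad\int|\varphi_\varepsilon-\varphi_{\varepsilon_0}|^2w,\tag{3}$$
where $\varphi_\varepsilon,\varphi_{\varepsilon_0}$ are the pooled characteristic functions and $w$ is a weight function. The first two limits are obtained under their Assumption A, which implies that the errors have densities. The third is obtained under their Assumption (A1), which allows atoms. Theorem 1(a) gives the following at once.

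**Corollary 2** *Let $d=1$ and let $H_0$ be false. If the errors have continuous distributions, the first two quantities in (3) are positive. If the errors have the same mass at zero and $w>0$, so is the third.*

The kurtosis condition can therefore be deleted for the first two tests. For $T_2$ some condition is needed. Take $\pi=p=(1/5,4/5)$, $\sigma_1=2$ and $\sigma_2=1/2$, so that $\sigma_0=1$. Let $\varepsilon_1=\pm1$ with equal probabilities. Let $\varepsilon_2=\pm2$ with probability $1/8$ each, and $\varepsilon_2=0$ otherwise. Both pooled laws put mass $1/10$ at each of $\pm1,\pm2$ and the rest at zero, although the variance ratio is 16. By Theorem 1(b), every alternative with constant ratios $A_j$ that satisfies (1) has a mask.

## 3 Vector responses

For $d\ge2$ we require that the covariates be able to move every direction.

**Assumption 2.** The functions $A_j(\cdot)$ are continuously differentiable. For every $u\in S$ there are $t\ge1$ and indices $j_1,\dots,j_t$ such that the map
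$$(x_1,\dots,x_t)\mapsto[A_{j_t}(x_t)\cdots A_{j_1}(x_1)u]$$
has rank $d-1$ at some interior point of $R^t$.

For $d=2$ it suffices that, for every $u$, some $[A_j(x)u]$ is not constant in $x$.

Call a tuple $(\xi_1,\dots,\xi_k)$ of measures on $S$ *balanced* if $\xi_j(S)=p_j$ for each $j$ and
$$\sum_j\int E\phi([A_ju])\,\xi_j(du)=\sum_j\int\phi\,d\xi_j$$
for all bounded Borel $\phi$. Define
$$\Lambda=\sup\Big\{\sum_j\int E\log|A_ju|\,\xi_j(du):(\xi_1,\dots,\xi_k)\text{ balanced}\Big\}.\tag{4}$$
This is the largest stationary growth rate of a vector that is repeatedly multiplied by fresh copies of the $A_j$, when index $j$ must be used with frequency $p_j$. It does not involve the error laws.

**Theorem 3** *Let $d\ge2$, and suppose that (1) and Assumption 2 hold.*

*(a) If $\Lambda<0$, then in every mask some error law has an atom at the origin.*

*(b) If $\Lambda>0$, there is a mask whose laws have symmetric densities and finite moments of some order $q>2$. One may prescribe any $q>2$ such that $E\|M_t\cdots M_1\|^q<1$ for some independent matrices $M_1,\dots,M_t$, each distributed as one of the $A_j$.*

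Let $\lambda_j$ be the top Lyapunov exponent of products of independent copies of $A_j$. It is the maximum of $\int E\log|A_ju|\,\xi(du)$ over the stationary laws $\xi$ of the direction (Furstenberg and Kifer, 1983). Hence
$$\sum_jp_j\lambda_j\le\Lambda\le\sum_jp_jE\log\|A_j\|.$$
For $d=1$ both bounds equal $\sum_jp_jE\log A_j$. By (1) and Jensen's inequality, this is negative under every alternative. For $d\ge2$ each population can expand a different direction, and $\Lambda$ can be positive.

Under a mask, every distance between the pooled laws is zero. For example, if $n_j=np_j$ and the analogue of $T_2$ is computed from the true errors, then its expectation is at most $4\int w$ for all $n$, although $H_0$ is false.

## 4 Local alternatives

Consider alternatives indexed by $\eta\downarrow0$, with fixed covariate densities, such that
$$A_j(x)=I+\eta B_j(x)+O(\eta^2)\quad\text{in }C^1(R).\tag{5}$$
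Put $\bar B_j=EB_j(X_j)$.

**Theorem 4** *Let $d\ge2$, and suppose that (5) holds and that (1) holds for every $\eta$. Assume that*

*(i) for any orthogonal $u,v\in S$, some function $x\mapsto v'B_j(x)u$ is not constant;*

*(ii) some $\bar B_j$ has two eigenvalues with different real parts.*

*Then Assumption 2 holds and $\Lambda>0$ for all sufficiently small $\eta>0$. Each of these alternatives therefore has a mask with symmetric densities and finite moments of some order greater than two.*

To interpret the conditions, take the weights (2), symmetric roots, and $\Sigma_j=I+\eta D_j$ with $D_j$ continuously differentiable and $\sum_j\pi_jD_j=0$. Then $B_j=D_j/2$. Condition (i) holds if the values of the derivatives of the $D_j$ span the symmetric matrices. Condition (ii) says that some $ED_j(X_j)$ is not a multiple of $I$.

The loss is due to pooling. For the index in (ii), $\bar B_j$ is not skew-symmetric. Hence $\operatorname{Var}(\varepsilon_{0j})=I+\eta(\bar B_j+\bar B_j')+O(\eta^2)\ne I$, and $F_{\varepsilon_j}\ne F_{\varepsilon_{0j}}$ whatever the error laws.

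Masks are not confined to small alternatives or to errors with few moments.

**Example 5** Let $d=k=2$, $\pi_j=p_j=1/2$, and let the covariates be uniform on $[0,1]$. Fix any $\eta\in(0,1)$ and take the symmetric roots of
$$\Sigma_{1,2}(x)=I\pm\eta\begin{pmatrix}\cos2\omega x&\sin2\omega x\\ \sin2\omega x&-\cos2\omega x\end{pmatrix}.$$
For all sufficiently small $\omega>0$ and every $q>2$, there is a mask with densities and finite moments of order $q$. For $\omega=0$ we still have $\Lambda>0$, but there is no mask with densities. So Assumption 2 cannot be omitted from Theorem 3(b).

## 5 Recovering identification

The kurtosis condition, superfluous for scalar error densities, has a vector analogue that excludes cancellation. Alternatively, one can change the common variance function.

**Proposition 6** *Let $d\ge2$. In each of the following cases, $F_\varepsilon=F_{\varepsilon_0}$ if and only if $H_0$ is true.*

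*(a) Assumption 2 holds, and the errors have densities and the same finite mixed moments of order four.*

*(b) The weights are given by (2), and $\sigma_0(x)$ is multiplied by*
$$\Big\{\prod_j\big(\det\Sigma_j(x)\big)^{\pi_j(x)}\Big/\det\Sigma_0(x)\Big\}^{1/(2d)}.$$
*In this case the errors may have atoms and may depend on the covariates.*

The determinant ratio in (b) is the one behind the tests of Bartlett (1937) and Box (1949).

## 6 Conclusions

For scalar responses with errors independent of the covariates, unequal variance functions can cancel in the pooled distribution only through unequal atoms at zero. Theorem 1 lists all the alternatives for which this can occur. For vector responses, under (1) and Assumption 2, cancellation with error densities is possible when $\Lambda>0$ and impossible when $\Lambda<0$.

The case $\Lambda=0$ with $d\ge2$ remains open. The masks that we construct depend on the alternative, and we have not derived limit laws of the kernel-based statistics under them.

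## 7 Appendix

### 7.1 Preliminary results

Let $\kappa=\max\{|\log|A_j(x)u||:1\le j\le k,\ x\in R,\ u\in S\}$, which is finite.

**Lemma 7** *If $F_\varepsilon=F_{\varepsilon_0}$, with or without independence, then (1) holds and*
$$\sum_jp_jE\big[\log(|\varepsilon_{0j}|/|\varepsilon_j|);\ \varepsilon_j\ne0\big]=0.\tag{6}$$
*Moreover, (1) and $\sum_jp_jE\log|\det A_j|=0$ together imply $H_0$.*

**Proof** Identity (1) follows from $E(\varepsilon_{0j}\varepsilon_{0j}')=E(A_jA_j')$. For (6) we use a standard truncation. Let $\phi_b(y)$ be $\log|y|$ truncated at $\pm b$, with $\phi_b(0)=-b$. Then $\sum_jp_jE\{\phi_b(\varepsilon_{0j})-\phi_b(\varepsilon_j)\}=0$. The differences are bounded by $\kappa$, so we may let $b\to\infty$.

For positive definite $V$, the quantity $\operatorname{tr}V-d-\log\det V$ is nonnegative and vanishes only at $V=I$. Under the last hypotheses its pooled mean at $V=A_jA_j'$ is zero. Thus $\Sigma_j=\sigma_0\sigma_0'$ almost everywhere for every $j$, and continuity gives $H_0$. □

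In the rest of this subsection we assume (1) and, if $d\ge2$, Assumption 2.

A *rule* of length $\ell$ assigns to each starting point $y_0\ne0$ a law for a sequence $(J_1,M_1,\dots,J_\ell,M_\ell)$ of indices and matrices, subject to two requirements:

- given $J_t$ and the earlier terms, $M_t$ has the law of $A_{J_t}$;
- the law of the sequence depends only on $[y_0]$, and continuously in total variation.

Put $G_t=M_t\cdots M_1$, $y_t=G_ty_0$ and $G=G_\ell$. Rules can be concatenated, the second starting where the first ends. Continuity is preserved, by dominated convergence.

A step is *free* if $J_t$ has law $(p_1,\dots,p_k)$ independently of the past. A rule is

- *fair* if, from every starting point, the expected number of uses of each index $j$ is $\ell p_j$;
- *expanding* if $\inf_{u\in S}E_u\log|Gu|>0$;
- *shrinking* if $\sup_{u\in S}E_u\log|Gu|<0$;
- *$q$-contracting* if $\sup_{u\in S}E_u|Gu|^q<1$.

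A $q$-contracting rule is shrinking, and it is $s$-contracting for $0<s<q$. Each of the last three properties survives the addition of a fixed number of initial and final steps, provided that the rule is repeated often enough in between.

For functions $\phi=(\phi_1,\dots,\phi_k)$, the *$\phi$-cost* of a rule started at $y$ is $E_y\sum_{t=1}^\ell\phi_{J_t}(y_{t-1})$.

A *null cone* is a set $\{y\ne0:[y]\in Z\}$, where $Z\subset S$ has surface measure zero. For $d=1$ only the empty set is a null cone. The nonzero vectors at which a nonzero linear or quadratic form vanishes make up a null cone. The *singular mass* of a measure on $\mathbb R^d\setminus\{0\}$ is the largest mass that it gives to a null cone. The measure is *diffuse* if this mass is zero.

**Lemma 8** *(i) Under any rule and any initial law, the singular mass of the law of $y_t$ is nonincreasing in $t$. There are $N\ge1$ and $\beta>0$ such that $N$ free steps multiply it by at most $1-\beta$.*

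*(ii) For every $\tau>0$ there are $L$ and $\delta\in(0,1)$ such that, for $L$ free steps,*
$$P(|v'G_Lu|<\delta)\le\tau\quad\text{for all }u,v\in S.\tag{7}$$

**Proof** The case $d=1$ is trivial, so let $d\ge2$.

(i) Invertible matrices preserve null cones. If $Z_0$ is a null cone carrying the singular mass of $y_{t-1}$ and $Z_1$ is any null cone, then
$$P(y_{t-1}\notin Z_0,\ y_t\in Z_1)\le\sum_jP(y_{t-1}\notin Z_0,\ A_jy_{t-1}\in Z_1)=0,$$
where $A_j$ is independent of $y_{t-1}$. This proves the first claim.

Generate $t$ free steps by drawing indices and covariates. Let $b_t(u)$ be the probability that the map in Assumption 2 has rank $d-1$ at the drawn point. This probability is nondecreasing in $t$ and lower semicontinuous in $u$. For each $u$ it is eventually positive. By compactness, $b_N\ge\beta>0$ on $S$ for some $N$. Preimages of null sets under submersions are null, so $P(G_Nu\in Z_1)\le1-\beta$ for all $u$. Apply this bound to the singular part of the initial law, and the first claim to its diffuse part.

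(ii) By (i), we can choose $L$ with $P(v'G_Lu=0)<\tau$ for all $u,v$. If no $\delta$ works, there are $(u_i,v_i)\to(u,v)$ with $P(|v_i'G_Lu_i|<1/i)>\tau$. Fatou's lemma then gives $P(v'G_Lu=0)\ge\tau$, a contradiction. □

For symmetric $Q$, put $\mathcal P_jQ=E(A_j'QA_j)$ and $\mathcal P=\sum_jp_j\mathcal P_j$.

**Lemma 9** *There is a positive definite $W$ with $\mathcal PW=W$. Every symmetric matrix of trace zero equals $\mathcal PH-H$ for some symmetric $H$.*

**Proof** By (1), $\mathcal P$ preserves the trace. A limit point $W$ of the Cesàro averages of $\mathcal P^tI$ is therefore a nonzero, positive semidefinite fixed point. Every such fixed point is definite. Indeed, $W(u)=0$ would give $W(G_Nu)=0$ almost surely for free steps, contrary to Lemma 8(i).

If $Q$ is any fixed point, choose $s$ so that $Q-sW$ is positive semidefinite and singular. By what was just shown, $Q=sW$. So $H\mapsto\mathcal PH-H$ has a one-dimensional kernel. Its range has codimension one and consists of matrices of trace zero, and hence contains all of them. □

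**Lemma 10** *$\Lambda>0$ if and only if there is a fair expanding rule.*

**Proof** Given such a rule, the Feller chain $u\mapsto[Gu]$ on $S$ has an invariant law. Start from that law and put $\xi_j=\ell^{-1}\sum_tP(J_t=j,\,[y_{t-1}]\in\cdot)$. By telescoping, this tuple is balanced and its value in (4) is $\ell^{-1}E\log|Gy_0|>0$.

For the converse we need an inequality. Let $g$ be the product generated by a rule of length $\ell$ that ignores its starting point. Precede it by $L$ free steps satisfying (7). Condition on $g$, and let $v$ be a top right singular vector of $g$. Then $|gG_Lu|\ge\|g\|\,|v'G_Lu|$. Also, $|gG_Lu|\ge\|g\|e^{-\kappa(2\ell+L)}$ always. Hence
$$E\log|gG_Lu|\ge E\log\|g\|+\log\delta-\tau\kappa(2\ell+L),\qquad u\in S.\tag{8}$$

Now let $(\xi_j)$ be balanced with value $a>0$, and put $\xi=\sum_j\xi_j$. Draw an auxiliary direction $U_0\sim\xi$. At step $t$, choose $J_t=j$ with probability $(d\xi_j/d\xi)(U_{t-1})$, and set $U_t=[M_tU_{t-1}]$. Each $U_t$ has law $\xi$. The resulting rule is fair and ignores its starting point, and
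$$E\log\|g\|\ge E\log|gU_0|=\ell a.$$
Apply (8) with $2\tau\kappa<a$ and $\ell$ large. □

Let $\mathcal Z$ be the space of tuples $Q=(Q_j)$ of symmetric matrices with $\sum_jp_jQ_j=0$. It contains $\Gamma=(\mathcal P_jW-W)_j$. The $\Gamma$-cost of any rule is $EW(y_\ell)-W(y_0)$. With $G_N$ generated by free steps, put
$$\langle\psi,Q\rangle_u=\sum_jp_jE\big\{\psi_j(G_Nu)Q_j(G_Nu)/|G_Nu|^2\big\}.$$
By Lemma 8(i), this is an inner product on $\mathcal Z$. It is continuous in $u\in S$.

For $\psi\in\mathcal Z$ with $\max_j\|\psi_j\|\le1$, the *$\psi$-tilted rule* makes $N$ free steps and then one step with index probabilities $p_j\{1+\psi_j([y_N])\}$. We allow $\psi$ to depend continuously on the starting direction $u$. Free steps have zero $Q$-cost when $Q\in\mathcal Z$, so
$$\text{the }Q\text{-cost of the }\psi\text{-tilted rule from }u\text{ is }\langle\psi,Q\rangle_u,\qquad Q\in\mathcal Z.\tag{9}$$

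**Lemma 11** *Suppose that an expanding rule exists. Then $\Gamma\ne0$, there is a $q$-contracting rule for some $q>2$, and every sufficiently long run of free steps is shrinking.*

**Proof** If $\Gamma=0$, then $EW(Gu)=W(u)$ for all rules. Repeating an expanding rule contradicts this, by Jensen's inequality.

Take $\psi=-c_0\Gamma$ with $c_0>0$ small. By (9) and compactness, $EW(Gu)\le(1-c)W(u)$ on $S$. The ratio $W(Gu)/W(u)$ is bounded away from zero and infinity. Hence $E\{W(Gu)/W(u)\}^{q/2}\le1-c/2$ on $S$ for some $q>2$. Enough repetitions give a $q$-contracting rule.

Under free steps, $W(y_t)$ is a martingale, so $E\log W(y_{N+1})\le\log W(u)$. Equality would make $W(y_{N+1})$ almost surely constant. Conditioning on the first $N$ steps, and then also on $J_{N+1}$, would give $\Gamma_j(y_N)=0$ almost surely for all $j$. This contradicts Lemma 8(i). The inequality is therefore strict, uniformly in $u$ by compactness, and iteration proves the last claim. □

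For $q>2$, let $\mathcal F_q$ be the set of tuples $\nu=(\nu_1,\dots,\nu_k)$ of finite diffuse measures on $\mathbb R^d\setminus\{0\}$, with finite moments of order $q$, such that
$$\sum_j\int E\phi(A_jy)\,\nu_j(dy)=\sum_j\int\phi\,d\nu_j\tag{10}$$
for all bounded Borel $\phi$. The identity then holds also for quadratic forms. The set $\mathcal F_q$ is a convex cone, and it is preserved by the dilations $y\mapsto ty$, $t>0$.

**Lemma 12** *Let $\mathcal S_+,\mathcal S_0,\mathcal S_-$ be expanding, shrinking and $q$-contracting rules, respectively, each beginning with $N$ free steps. For $r\ge2$, let $a_+,a_0,a_-$ be nonnegative continuous functions of $|y|$ with sum one such that*

- *$a_+=1$ for $|y|\le1$ and $a_+=0$ for $|y|\ge2$;*
- *$a_-=0$ for $|y|\le r$ and $a_-=1$ for $|y|\ge2r$.*

*Let $\Pi$ be the Markov kernel that applies $\mathcal S_i$ at $y$ with probability $a_i(y)$. Then $\Pi$ has an invariant law $\mu$ with a finite moment of order $q$, which can be chosen so that $\int a_-\,d\mu\to0$ as $r\to\infty$. Moreover,*
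$$\nu_j=\sum_{i\in\{+,0,-\}}\int a_i(y)\sum_tP_y^{\mathcal S_i}(J_t=j,\ y_{t-1}\in\cdot)\,\mu(dy)\tag{11}$$
*defines an element of $\mathcal F_q$.*

**Proof** The variables $\log|Gu|$ are bounded. By a Taylor expansion, there are $s>0$ and $\gamma<1$ such that $E|Gu|^{-s}\le\gamma$ under $\mathcal S_+$ and $E|Gu|^s\le\gamma$ under the other two rules. Hence $V(y)=|y|^s+|y|^{-s}$ satisfies
$$\Pi V\le\gamma V+C,$$
with $C$ independent of $r$. Similarly, $\Pi|\cdot|^q\le\gamma_1|\cdot|^q+C_r$ for some $\gamma_1<1$.

The Cesàro averages of the laws of the chain started at a unit vector are therefore tight in $\mathbb R^d\setminus\{0\}$. Since $\Pi$ is Feller, any limit point $\mu$ is invariant. It has a finite moment of order $q$, and $\int V\,d\mu\le2+C/(1-\gamma)$. Thus $\int a_-\,d\mu=O(r^{-s})$.

By Lemma 8(i), $\Pi$ multiplies singular mass by at most $1-\beta$. So $\mu$ is diffuse, and so are the $\nu_j$. They inherit the moment bound because the rules have finite length. Finally, the difference between the two sides of (10) telescopes to $\int(\Pi\phi-\phi)\,d\mu=0$. □

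For the measures (11), $\sum_j\int\phi_j\,d\nu_j$ is the $\phi$-cost of one transition of $\Pi$, averaged over $\mu$.

Call $(\mathcal P_jH-H)_j$, with $H$ symmetric, a *coboundary*. By (1) and (10), every coboundary $Q$ satisfies
$$\sum_jp_j\operatorname{tr}Q_j=0,\qquad\sum_j\int Q_j\,d\nu_j=0\quad\text{for all }\nu\in\mathcal F_q.\tag{12}$$
We write $|\nu_j|$ for the total mass of $\nu_j$.

**Lemma 13** *Suppose that there are an expanding rule and a $q$-contracting rule, with $q>2$.*

*(i) If a tuple $Q$ of symmetric matrices is not a coboundary and $\sum_jp_j\operatorname{tr}Q_j\le0$, then $\sum_j\int Q_j\,d\nu_j<0$ for some $\nu\in\mathcal F_q$.*

*(ii) If the expanding rule is fair, $b\in\mathbb R^k\setminus\{0\}$ and $\sum_jp_jb_j\le0$, then $\sum_jb_j|\nu_j|<0$ for some $\nu\in\mathcal F_q$.*

**Proof** (i) By Lemma 9 and (12), we may subtract a coboundary and assume that $\sum_jp_jQ_j=-\theta W$ with $\theta\ge0$.

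We first find a rule $\mathcal T$, beginning with $N$ free steps, that satisfies $EW(Gy)=W(y)$ and has $Q$-cost at most $-cW(y)$ for all $y$. If $\theta>0$, take $N$ free steps. If $\theta=0$, then $Q\in\mathcal Z$. It is not a multiple of $\Gamma$, since $\Gamma$ is a coboundary. Take the tilted rule with
$$\psi=-c_0\Big(Q-\frac{\langle Q,\Gamma\rangle_u}{\langle\Gamma,\Gamma\rangle_u}\,\Gamma\Big)$$
and $c_0>0$ small. Then $\langle\psi,\Gamma\rangle_u=0$ and, by compactness, $\langle\psi,Q\rangle_u\le-c$ on $S$. By (9), this rule has the required properties.

Let $\mathcal S_+$ consist of $N$ free steps and enough repetitions of the expanding rule to make $E\log|Gu|\ge1$ on $S$. Then $E|Gy|^2\ge2|y|^2$, and the $Q$-cost is at most $C_1|y|^2$ for some $C_1>0$.

Let $\mathcal S_0=\mathcal S_-$ consist of $K$ repetitions of $\mathcal T$, followed by enough repetitions of the $q$-contracting rule to make the whole $q$-contracting. The first part costs at most $-cK|y|^2$. It ends at a point whose second moment is at most $C|y|^2$, with $C$ independent of $K$. In the second part the second moments decrease geometrically. Its cost is therefore at most $C_2|y|^2$, with $C_2$ independent of $K$ and of the number of repetitions. Choose $K$ with $cK>C_1+C_2$.

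Apply Lemma 12 with $r=2$. Invariance of $\mu$ gives $\int|y|^2d\mu\ge2\int a_+|y|^2d\mu$. Hence $\int(1-a_+)|y|^2d\mu$ is positive and at least $\int a_+|y|^2d\mu$. It follows that
$$\sum_j\int Q_j\,d\nu_j\le(C_1+C_2-cK)\int(1-a_+)|y|^2\,d\mu<0.$$

(ii) Some $b_{j_0}$ is negative. Define three rules as follows.

- $\mathcal S_+$ consists of $N$ free steps, many repetitions of the fair expanding rule, and one step with index $j_0$.
- $\mathcal S_0$ consists of many free steps and one step with index $j_0$.
- $\mathcal S_-$ consists of $N$ free steps and many repetitions of the $q$-contracting rule.

By Lemma 11, they can be chosen to satisfy the hypotheses of Lemma 12. The first two have $b$-cost at most $b_{j_0}$. Hence $\sum_jb_j|\nu_j|\le b_{j_0}+C\int a_-\,d\mu$, which is negative for large $r$. □

**Lemma 14** *Suppose that there are an expanding rule and a $q$-contracting rule, with $q>2$. Then some $\nu\in\mathcal F_q$ satisfies $\int yy'\,d\nu_j=p_jI$ for all $j$. If the expanding rule is fair, we can also require $|\nu_j|=p_j$ for all $j$.*

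**Proof** Suppose that the second assertion fails. Then the point $z=(p_j,p_jI)_j$ lies outside the nonempty convex cone
$$\mathcal K=\Big\{\Big(|\nu_j|,\int yy'\,d\nu_j\Big)_j:\nu\in\mathcal F_q\Big\}.$$
Two disjoint nonempty convex sets in a Euclidean space, closed or not, can be separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). So there is a linear functional $(b,Q)$ that is nonnegative on $\mathcal K$, nonpositive at $z$, and not identically zero on $\mathcal K\cup\{z\}$.

By dilation,
$$\sum_jb_j|\nu_j|+t^2\sum_j\int Q_j\,d\nu_j\ge0$$
for all $t>0$ and $\nu\in\mathcal F_q$. Each of the two sums is therefore nonnegative on $\mathcal F_q$. By Lemma 13(ii), either $b=0$ or $\sum_jp_jb_j>0$. By Lemma 13(i), either $Q$ is a coboundary or $\sum_jp_j\operatorname{tr}Q_j>0$. Since the functional is nonpositive at $z$, we must have $b=0$ and $Q$ a coboundary. By (12), the functional then vanishes on $\mathcal K\cup\{z\}$, a contradiction.

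For the first assertion, omit the masses and $b$ from this argument. □

### 7.2 Proofs of main results

**Proof of Theorem 1** (a) Only the implication from $F_\varepsilon=F_{\varepsilon_0}$ to $H_0$ needs proof. The common mass at zero is less than one, because the errors have variance one. So (6) gives $\sum_jp_jE\log A_j=0$, and Lemma 7 yields $H_0$.

(b) Suppose that a mask exists. Lemma 7 gives (1) and
$$\sum_jp_jP(\varepsilon_j\ne0)\,E\log A_j=0.$$
If all $E\log A_j$ were nonpositive, they would all vanish, and Lemma 7 would give $H_0$. So $\max_jE\log A_j>0$.

If the mask has finite moments of order $q$, then $\sum_jp_jE|\varepsilon_j|^q(EA_j^q-1)=0$. If $\min_jEA_j^q\ge1$, all $EA_j^q$ equal one. Jensen's inequality then gives $E\log A_j\le0$ for all $j$, which has just been excluded.

Conversely, one step with an index satisfying $E\log A_j>0$ is an expanding rule. Lemma 11 provides a $q$-contracting rule for some $q>2$. For a prescribed $q$, one step with an index satisfying $EA_j^q<1$ is such a rule. Take $\nu$ from the first assertion of Lemma 14. Dilate it by $t$ and multiply it by $t^{-2}$. This preserves the second moments, and it makes $|\nu_j|\le p_j$ for large $t$. Place the missing mass $p_j-|\nu_j|$ at zero, which preserves (10).

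Let $V_j\sim\nu_j/p_j$, and put $\varepsilon_j=\zeta V_j$ with $\zeta$ standard normal and independent of $V_j$. These errors have mean zero, variance one and finite moments of order $q$. Multiplication by $\zeta$ commutes with $A_j$, so (10) gives $F_\varepsilon=F_{\varepsilon_0}$. □

**Proof of Theorem 3** (a) For a mask without atoms at the origin, the measures $\xi_j=p_jP([\varepsilon_j]\in\cdot)$ are balanced. Their value in (4) is zero by (6), so $\Lambda\ge0$.

(b) The hypothesis $H_0$ is false, since it would give $\Lambda=0$. Lemma 10 provides a fair expanding rule. A $q$-contracting rule is provided by Lemma 11 or, for a prescribed $q$, by the sequence of indices in the statement. Take $\nu$ from the second assertion of Lemma 14, and set $\varepsilon_j=\zeta V_j$ as above. This is a mask with symmetric laws and finite moments of order $q$.

By polar coordinates, a Lebesgue null set meets almost every line through the origin in a set of length zero. Since the law of $V_j$ is diffuse and $\zeta$ has a density, $\zeta V_j$ has a density. □

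**Proof of Theorem 4** We check Assumption 2 and then use (8) to obtain a fair expanding rule.

*Step 1: rank.* Fix $u_0\in S$. By (i), there are indices $j_i$ and interior points $x_i$, $1\le i\le d-1$, such that the projections of $\dot B_{j_i}(x_i)u_0$ on $u_0^\perp$ are linearly independent. Here the dot denotes the derivative. Consider the map in Assumption 2 with these indices. Its $i$th partial derivative at $(x_1,\dots,x_{d-1})$ is $\eta$ times the projection of $\dot B_{j_i}(x_i)u$ on $u^\perp$, plus $O(\eta^2)$. The rank is therefore $d-1$ for $u$ near $u_0$ and small $\eta$. Compactness of $S$ gives Assumption 2 for all small $\eta$.

*Step 2: distance from hyperplanes.* We show that for every $\tau>0$ there is an $L$ such that (7) holds with $\delta=\eta$ for all small $\eta$. For $L$ free steps,
$$v'G_Lu=v'u+\eta\sum_{t=1}^LZ_t+O_L(\eta^2).$$
The $Z_t$ are bounded independent copies of $v'B_J(X_J)u$, where $J$ has law $(p_j)$. By (i) and compactness, there is $c>0$ such that $\operatorname{Var}Z_1\ge c$ whenever $|v'u|\le c$.

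If $|v'u|>c$, the event $|v'G_Lu|<\eta$ is impossible for small $\eta$. Otherwise it confines $\sum_tZ_t$ to a deterministic interval of length 4. By the Berry–Esseen theorem, its probability is at most $CL^{-1/2}$, uniformly in $u$ and $v$.

*Step 3: growth under one index.* Let $\alpha_j$ be the largest real part of an eigenvalue of $\bar B_j$. Then $\alpha_j\ge\operatorname{tr}\bar B_j/d$, with strict inequality for the index in (ii). By (1), $\sum_jp_j\operatorname{tr}\bar B_j=0$. Hence $a=\sum_jp_j\alpha_j>0$.

Fix $\tau>0$ and put $h_j=\exp(\bar B_j)$. Write $\mathbb R^d=E_+\oplus E_-$, where $E_+$ is the spectral subspace of $h_j$ for the eigenvalues of modulus $e^{\alpha_j}$ and $E_-$ is the complementary spectral subspace. There are norms on these subspaces, and numbers $b_-<b_+$ with $b_+>e^{\alpha_j-\tau}$, such that $h_j$ multiplies norms by at least $b_+$ on $E_+$ and by at most $b_-$ on $E_-$.

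Every matrix in a sufficiently small neighbourhood $\mathcal U_j$ of $h_j$ then preserves the cone $\{\|y_-\|\le\|y_+\|\}$. On that cone it multiplies $\|y_+\|$ by at least $e^{\alpha_j-\tau}$. So any product of $r$ matrices from $\mathcal U_j$ has norm at least $c_\tau e^{(\alpha_j-\tau)r}$.

Let $h=M_m\cdots M_1$ be a product of $m=\lceil1/\eta\rceil$ independent copies of $A_j$. Then $Eh=(EA_j)^m\to h_j$, and
$$h-Eh=\sum_{t=1}^m(EA_j)^{m-t}(M_t-EA_j)M_{t-1}\cdots M_1.$$
The summands are martingale differences of size $O(\eta)$. Chebyshev's inequality gives $P(h\notin\mathcal U_j)=O_\tau(\eta)$.

*Step 4: conclusion.* Let $r=\lceil(4/a)\log(1/\eta)\rceil$. Consider the fair rule that draws $j$ with probability $p_j$ and uses it $\ell=rm$ times, and let $g$ be its product. With probability $1-O_\tau(r\eta)$, which tends to one, all $r$ blocks of length $m$ lie in $\mathcal U_j$. Since $\kappa=O(\eta)$, we always have $\log\|g\|\ge-Cr$. Hence $E\log\|g\|\ge(a-2\tau)r$ for small $\eta$.

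By Step 2 and (8), for small $\eta$,
$$\inf_{u\in S}E\log|gG_Lu|\ge(a-2\tau-C\tau)r-\log(1/\eta),$$
where $C$ does not depend on $\tau$. If $\tau$ is chosen with $(2+C)\tau\le a/2$, the right side is positive. Lemma 10 gives $\Lambda>0$, and Theorem 3(b) applies. □

**Proof of the claims in Example 5** Here $\Sigma_0=I$ and (1) holds. Let $O_t$ be the rotation through the angle $t$. Then $A_j(x)=O_{\omega x}A_j(0)O_{\omega x}'$, with
$$A_1(0)=\operatorname{diag}(\sqrt{1+\eta},\sqrt{1-\eta}),\qquad A_2(0)=\operatorname{diag}(\sqrt{1-\eta},\sqrt{1+\eta}).$$

Let $\Theta$ describe the action of $A_1(0)$ on angles. If $u$ has angle $\vartheta$, then $A_1(x)u$ has angle $\omega x+\Theta(\vartheta-\omega x)$. The derivative of $\Theta$ equals one at only finitely many angles, so Assumption 2 holds for $\omega>0$.

The matrix $A_j(0)$ maps a short closed arc of directions around the $j$th coordinate vector into its interior, and it lengthens all vectors in that arc. For small $\omega\ge0$, every $A_j(x)$ does the same. The arc then carries an invariant law of the chain $u\mapsto[A_ju]$. Taking $\xi_j$ to be $p_j$ times that law shows that $\Lambda>0$.

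Since $A_2(0)A_1(0)=\sqrt{1-\eta^2}\,I$, we have $\sup_{x,z}\|A_2(z)A_1(x)\|<1$ for small $\omega$. Thus every $q>2$ is allowed in Theorem 3(b). For $\omega=0$, Theorem 1(a) applied to the first coordinates excludes masks with densities. □

**Proof of Proposition 6** In both cases $H_0$ gives $A_j=I$. Suppose conversely that $F_\varepsilon=F_{\varepsilon_0}$, so that (1) holds.

(a) Take $W$ from Lemma 9, and let $J$ have law $(p_j)$, independently of everything else. Quartic forms have the same mean under all the error laws. Integrating $W(y)^2$ against the two pooled laws therefore gives
$$EW(A_J\varepsilon_1)^2=EW(\varepsilon_1)^2,$$
with $A_J$ independent of $\varepsilon_1$. Since $E\{W(A_J\varepsilon_1)\mid\varepsilon_1\}=W(\varepsilon_1)$, it follows that $W(A_J\varepsilon_1)=W(\varepsilon_1)$ almost surely. As $\varepsilon_1$ has a density, $A_j'WA_j=W$ almost surely for every $j$. Thus $|\det A_j|=1$, and Lemma 7 gives $H_0$.

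(b) After the rescaling, $\sum_j\pi_j(x)\log|\det A_j(x)|=0$ for every $x$. Integrating against $\sum_vp_vf_v$ gives $\sum_jp_jE\log|\det A_j|=0$. The proof of Lemma 7 does not use the particular form of $\sigma_0$, so it again gives $H_0$. □
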